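\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Undecidability of linear inequalities for the number of distinct values in a large exchangeable sample}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Write $K_n$ for the number of different values taken by $X_1,\ldots,X_n$, where $(X_1,X_2,\ldots)$ is an infinite exchangeable sequence. The law of $K_n$ obeys nontrivial linear inequalities, such as Pitman's bound $\PP(K_3=2)\leq 3/4$. We prove that for every sufficiently large fixed $n$, no algorithm decides whether a linear inequality with integer coefficients holds for all possible laws of $K_n$. By contrast, for every $n$ it is decidable whether a rational probability vector is a possible law. We also show that, as $n$ grows, some extreme laws require sampling distributions with arbitrarily many different atom sizes.
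\end{abstract}

\section{Introduction}

Let $(X_1,X_2,\ldots)$ be an infinite exchangeable sequence of real random variables, and put
\begin{equation}
K_n:=\#\{X_1,\ldots,X_n\}.
\end{equation}
As the sequence varies, the law of $K_n$ ranges over a convex set $\mathcal C_n$ of probability distributions on $[n]:=\{1,\ldots,n\}$. Call a function $f:[n]\to\R$ \textit{valid} if
\begin{equation}\label{valid}
\EE f(K_n)=\sum_{k=1}^n f(k)\,\PP(K_n=k)\geq 0
\end{equation}
for every infinite exchangeable sequence. Since probabilities sum to $1$, any linear inequality on $\mathcal C_n$ can be written in this form. Our subject is the following question:
\begin{quote}
Given integers $f(1),\ldots,f(n)$, is there a procedure for determining whether $f$ is valid?
\end{quote}

The variable $K_n$ is the basic statistic of the occupancy problem and of exchangeable random partitions \cite{GHP,Pitman}. The set $\mathcal C_n$ was studied by Zhu \cite{Zhu}, who asked which distributions belong to it. The first interesting case is $n=3$, where Pitman's bound $\PP(K_3=2)\leq\frac34$ says that $f=(3,-1,3)$ is valid. Zhu proved that $\mathcal C_3$ is the closed convex hull of the laws obtained by sampling from uniform distributions. Hence $f:[3]\to\Z$ is valid if and only if
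\begin{equation}
f(1)+3f(2)(m-1)+f(3)(m-1)(m-2)\geq 0\qquad\text{for all }m=1,2,\ldots,
\end{equation}
which is easy to test. The same description of $\mathcal C_n$ was conjectured in \cite{Zhu} for all $n\geq 3$, and it would reduce our question to the signs of one polynomial at the positive integers. Counterexamples for larger $n$ are due to Yakubovich; see the journal version \cite{ZhuEJP}. One might still hope to repair the test by enlarging the family of uniform distributions. Our main result is that for large $n$ there is no test of any kind.

\begin{theorem}\label{mainthm}
Let $\mathcal S\subseteq\N_0:=\{0,1,\ldots\}$ be recursively enumerable. For every sufficiently large $n$ there are functions $f_0,f_1,f_2:[n]\to\Z$ such that, for all $a\in\N_0$,
\begin{equation}
f_0+af_1+a^2f_2\text{ is valid}\quad\Longleftrightarrow\quad a\notin\mathcal S.
\end{equation}
In particular, there is an $n_0$ such that for each fixed $n\geq n_0$, no algorithm decides whether a given $f:[n]\to\Z$ is valid.
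\end{theorem}

Zhu's membership question is dual to ours, but it has the opposite answer.

\begin{theorem}\label{memberthm}
There is an algorithm which, given $n$ and a probability distribution on $[n]$ with rational entries, decides whether it belongs to $\mathcal C_n$.
\end{theorem}

The construction behind Theorem \ref{mainthm} also shows how far the extreme points can be from uniform sampling.

\begin{theorem}\label{exposedthm}
Let $d\geq 1$. For every sufficiently large $n$ there is a finitely supported distribution $p^*$, with exactly $d+1$ different atom sizes, such that the law of $K_n$ under i.i.d.\ sampling from $p^*$ is an exposed point of $\mathcal C_n$. Any infinite exchangeable sequence with this law of $K_n$ has ranked frequencies $p^*$ almost surely.
\end{theorem}

The closest earlier results concern larger classes of inequalities. Hatami and Norine \cite{HN} deduced from Hilbert's tenth problem that linear inequalities between graph homomorphism densities are undecidable. Acevedo, Blekherman, Debus and Riener \cite{ABDR} adapted their reduction to symmetric functions in several sets of variables, and Debus and Schabert \cite{DS} recently proved undecidability for homogeneous even symmetric functions in a single set of variables. Through Kingman's representation \cite{Kingman}, the last result says that linear inequalities for the law of the \textit{entire partition} of $[n]$ induced by $X_1,\ldots,X_n$ are undecidable. Such an inequality has one coefficient for each integer partition of $n$. Theorem \ref{mainthm} strengthens this conclusion by allowing the coefficients to depend only on the number of parts.

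This restriction is the main difficulty. Reductions from Hilbert's tenth problem normally use products and sums of squares to penalize unwanted configurations, and the functionals \eqref{valid} are not closed under multiplication. We instead work near a distribution with many equal large atoms and a few atoms smaller by a factor of order $n$. There, a rich family of Taylor polynomials can be realized by functionals \eqref{valid}, and we construct a valid inequality which dominates the remainder terms without affecting the relevant Taylor polynomials. The resulting $n_0$ is very large. We do not compute it, nor do we determine the least $n$ for which validity is undecidable.

Section \ref{prelims} expresses the problem in terms of polynomials. Section \ref{flatsection} contains the main construction, for distributions with a bounded number of atoms. Section \ref{embedsection} removes that bound, proves Theorem \ref{exposedthm}, and converts certain polynomial inequalities into inequalities for $K_n$. Theorem \ref{mainthm} is proved in Section \ref{diosection} and Theorem \ref{memberthm} in Section \ref{membersection}. Section \ref{complements} records some consequences.

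\section{Preliminaries}\label{prelims}

The Kingman simplex
\begin{equation}
\nabla_\infty:=\Big\{p=(p_1,p_2,\ldots):p_1\geq p_2\geq\cdots\geq 0,\ \sum_i p_i\leq 1\Big\}
\end{equation}
is compact under coordinatewise convergence. For $p\in\nabla_\infty$, let $\PP_p$ and $\EE_p$ refer to i.i.d.\ sampling from a law with atoms of sizes $p_i$ and a continuous part of mass $1-\sum p_i$. The power sums $\pi_b(p):=\sum_i p_i^b$ are continuous on $\nabla_\infty$ for $b\geq2$, because $p_i\leq 1/i$.

The probability that the sample is constant on each block of a given partition of $[n]$ is the product of $\pi_b(p)$ over the block sizes $b\geq 2$. By M\"obius inversion, $\PP_p(K_n=k)$ is a polynomial in $\pi_2,\ldots,\pi_n$ with integer coefficients, and is therefore continuous in $p$. By de Finetti's theorem, the law of $K_n$ for an exchangeable sequence is the average of these laws over the random ranked frequencies $p$. Thus $\mathcal C_n$ is the convex hull of a compact set, and is itself compact.

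It is convenient to drop the normalization. A \textit{weight vector} is a finite sequence of nonnegative reals, of any length and any sum. For a weight vector $p$, let
\begin{equation}
q_{b,k}(p):=\sum_{\substack{(i_1,\ldots,i_b)\\ \#\{i_1,\ldots,i_b\}=k}}p_{i_1}\cdots p_{i_b},
\qquad
F_f(p):=\sum_{k=1}^n f(k)\,q_{n,k}(p),
\end{equation}
with $q_{0,0}=1$. The function $q_{b,k}$ is homogeneous of degree $b$, and it is a polynomial in $\pi_1,\ldots,\pi_b$ whose coefficients do not depend on the length of $p$. If $p\neq0$ and $\hat p$ is its ranked and normalized version, then $F_f(p)=\pi_1(p)^n\,\EE_{\hat p}f(K_n)$. The points $\hat p$ are dense in $\nabla_\infty$, as one sees by truncating and dividing the missing mass into many equal parts. Hence
\begin{equation}\label{criterion}
f\text{ is valid}\quad\Longleftrightarrow\quad F_f(p)\geq0\text{ for every weight vector }p.
\end{equation}

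For a set $S$ of indices, write $p(S):=\sum_{i\in S}p_i$. Inclusion-exclusion gives
\begin{equation}\label{inclexcl}
q_{b,k}(p)=\sum_{|S|=k}\ \sum_{S'\subseteq S}(-1)^{k-|S'|}p(S')^b.
\end{equation}
In the other direction, if $p$ has length $m$ and $0\leq j\leq m$, then
\begin{equation}\label{triangular}
T_{b,j}(p):=\sum_{|S|=j}p(S)^b=\sum_{k=0}^j\binom{m-k}{j-k}q_{b,k}(p).
\end{equation}
This system is unitriangular, so on vectors of a fixed length the $T_{b,j}$ and the $q_{b,k}$ have the same rational span.

\medskip
\noindent\textbf{Notations and conventions.} We put $0^0=1$ and $\R_+=[0,\infty)$. For a real vector, $|\cdot|$ is the Euclidean norm; for a multi-index it is the sum of the entries. The letters $C$ and $\kappa$ denote positive constants which may change from line to line. They never depend on the length of a variable weight vector.

\section{Inequalities with flat zeros}\label{flatsection}

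Fix an even integer $A\geq4$, an integer $B\geq2$, and a finite set $\Omega\subset\N_0$ containing $0$. Let $\Omega_r$ be the set of sums of $r$ elements of $\Omega$, with repetition allowed, and put
\begin{equation}
\rho(x):=\min\{1,\dist(x,\Omega)\}^A.
\end{equation}
Let $I_0,I_1,\ldots,I_B$ be consecutive intervals of integers with
\begin{equation}
I_0=\{1,2,3\},\qquad |I_1|=A|\Omega|+1,\qquad |I_r|=A|\Omega_r|\quad(2\leq r\leq B).
\end{equation}
Set $k_r:=\max I_r$, $M:=k_B$ and $L:=M+B$. Write $\one:=(1,\ldots,1)\in\R^M$ and $\Xi:=\{\xi\in\R^M:\sum\xi_i=0\}$. In this section these objects stay fixed while $n\to\infty$, and constants are independent of $n$ unless they carry a subscript $n$.

For $c\in\Q^M$, define
\begin{equation}
G_c(p):=\sum_{j=1}^M c_jT_{n,j}(p),\qquad p\in\R_+^L.
\end{equation}
By \eqref{triangular}, $G_c$ is the restriction to $\R_+^L$ of $F_f$ for some $f:[n]\to\Q$. Sorting subsets according to their intersection with the last $B$ indices gives, for $w\in\R_+^B$,
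\begin{equation}\label{decomp}
G_c(\one,w/n)=\sum_{S\subseteq[B]}R_{|S|}\big(w(S)\big),
\end{equation}
where
\begin{equation}
R_r(x):=\sum_{j=\max\{r,1\}}^M c_j\binom{M}{j-r}\Big(j-r+\frac xn\Big)^n.
\end{equation}
The \textit{data} of $c$ are the $M-3$ numbers
\begin{equation}
R_0(0)\qquad\text{and}\qquad R_r^{(i)}(\omega)\quad(1\leq r\leq B,\ \omega\in\Omega_r,\ 0\leq i<A).
\end{equation}

\begin{lemma}\label{interp}
For all sufficiently large $n$, any rational data and any rational values of $c_2,c_3,c_4$ are attained by a unique $c\in\Q^M$.
\end{lemma}

\begin{proof}
We rescale the coefficients so that only those indexed by $I_r$ contribute to $R_r$ in the limit. Define rational numbers $1=\theta_0>\theta_1>\cdots>\theta_B>0$ and $\gamma_1,\ldots,\gamma_M$ by
\begin{equation}
\theta_{r+1}:=\theta_r\Big(1-\frac{1}{k_r-r+\frac12}\Big),\qquad \gamma_j:=\frac{\theta_r}{j-r}\quad(j\in I_r).
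\end{equation}
For fixed $j$, consider the sequence $\theta_r/(j-r)$ with $0\leq r\leq\min\{B,j-1\}$. The ratio of term $r+1$ to term $r$ is
\begin{equation*}
\frac{1-1/(k_r-r+\frac12)}{1-1/(j-r)},
\end{equation*}
which is less than $1$ if $j>k_r$ and greater than $1$ if $j\leq k_r$. So the sequence has its unique minimum at the $r$ for which $j\in I_r$. Including the trivial case $j=r$, we obtain
\begin{equation}\label{scales}
(j-r)\gamma_j\leq\theta_r\quad\text{for }j\geq r,\qquad\text{with equality exactly when }j\in I_r.
\end{equation}

Write $c_j=g_j\gamma_j^n$. By \eqref{scales}, the coefficient of $g_j$ in $\theta_r^{-n}R_r(x)$ satisfies
\begin{equation}\label{limit}
\binom{M}{j-r}\Big(\frac{\gamma_j(j-r+x/n)}{\theta_r}\Big)^n\longrightarrow
\begin{cases}\binom{M}{j-r}e^{x/(j-r)}&\text{if }j\in I_r,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
The convergence is locally uniform for $x\in\mathbb C$, so it holds for derivatives too.

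Divide the data coming from $R_r$ by $\theta_r^n$. The square matrix of coefficients of $(g_j)_{j\neq2,3,4}$ in the rescaled data then converges to a block diagonal matrix. Its block for $r=0$ is the number $M$. Its block for $r\geq1$ evaluates a combination of $A|\Omega_r|$ distinct real exponentials, and its first $A-1$ derivatives, on $\Omega_r$. By Rolle's theorem and induction, a nonzero combination of $m$ distinct real exponentials has at most $m-1$ real zeros, counted with multiplicity. Hence every block is invertible, and so is the original rational matrix for large $n$.
\end{proof}

The goal of this section is to find a nonnegative $G_c$ whose data all vanish, and which has no zeros beyond those forced by \eqref{decomp}.

\begin{proposition}\label{flat}
For all sufficiently large $n$ there is $c\in\Q^M$ with zero data such that $G=G_c$ has the following properties.
\begin{enumerate}
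\item[(i)] $G\geq0$ on $\R_+^L$, and $G(p)=0$ only if $p$ is a multiple of a permutation of $(\one,w/n)$ with $w\in\Omega^B$.
\item[(ii)] There are $\varepsilon,\kappa_n>0$ such that
\begin{equation}\label{flatbound}
G(\one+\xi/n,w/n)\geq\kappa_n\Big(|\xi|^2+\sum_{i=1}^B\rho(w_i)\Big)
\end{equation}
for all $\xi\in\Xi$ with $|\xi|\leq\varepsilon$ and all $w\in[0,1+\max\Omega]^B$.
\end{enumerate}
\end{proposition}

For the rest of the section, $c_j=g_j\gamma_j^n$ is the solution with zero data and
\begin{equation}
g_2=-2(2M-3),\qquad g_3=6,\qquad g_4=1.
\end{equation}
The proof of Lemma \ref{interp} shows that each $g_j$ has a finite limit $g_j^\infty$. The equation $R_0(0)=0$ gives $Mg_1^\infty+\binom M2g_2+\binom M3g_3=0$, so $g_1^\infty=(M-1)^2$. Note also that $j\gamma_j=1$ for $j\leq3$, while $j\gamma_j<1$ for $j\geq4$ by \eqref{scales}.

We prove Proposition \ref{flat} in three stages. The first reduces to vectors with $M$ nearly equal large entries, the second makes these entries equal, and the third treats the remaining $B$ entries. For a weight vector $t$, define
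\begin{equation}
\Phi(t):=(M-1)^2\sum_i t_i^6-2(2M-3)\sum_{i<j}t_i^3t_j^3+6\sum_{i<j<l}t_i^2t_j^2t_l^2.
\end{equation}

\begin{lemma}\label{philemma}
We have
\begin{equation}\label{philower}
\Phi(t)\geq(2M-3)\sum_{i<j}t_i^2t_j^2(t_i-t_j)^2,
\end{equation}
and a nonzero $t$ satisfies $\Phi(t)=0$ if and only if it has exactly $M$ nonzero entries, all equal. Moreover, $G(p)-\Phi(p_1^{n/6},\ldots,p_L^{n/6})\to0$ uniformly for $p\in[0,1]^L$.
\end{lemma}

\begin{proof}
With $\pi_b=\pi_b(t)$, Newton's identities give
\begin{equation*}
\Phi=\pi_2^3-3\pi_2\pi_4-(2M-3)\pi_3^2+M^2\pi_6,
\end{equation*}
and therefore
\begin{equation}
\pi_2\Phi=(\pi_2^2-M\pi_4)^2+(2M-3)\pi_2(\pi_2\pi_4-\pi_3^2)+M^2(\pi_2\pi_6-\pi_4^2).
\end{equation}
The last term is nonnegative by Cauchy--Schwarz, and $\pi_2\pi_4-\pi_3^2$ is the sum in \eqref{philower}. This proves \eqref{philower}. The middle term vanishes exactly when the nonzero entries are equal. In that case the last term vanishes, and the first vanishes exactly when there are $M$ of them.

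For the convergence, the terms of $G$ with $j\geq4$ are $O((j\gamma_j)^n)=o(1)$. For $|S|=j\leq3$, compare $(p(S)/j)^n$ with $\prod_{i\in S}p_i^{n/j}$. If some $i\in S$ has $p_i\leq1-n^{-2/3}$, both are at most $\exp(-n^{1/3}/j)$. Otherwise both are at most $1$ and have logarithm $-\frac nj\sum_{i\in S}(1-p_i)+O(n^{-1/3})$. So their difference tends to $0$ uniformly.
\end{proof}

\begin{lemma}\label{largeatoms}
There are $\varepsilon,\kappa,\Lambda>0$ such that for all large $n$,
\begin{equation}
G(\one+\xi/n,w/n)\geq G(\one,w/n)+\kappa|\xi|^2
\end{equation}
whenever $\xi\in\Xi$, $|\xi|\leq\varepsilon$ and $w\in[0,n-\Lambda]^B$.
\end{lemma}

\begin{proof}
Let $\varphi(\xi):=\Phi(e^{\xi_1/6},\ldots,e^{\xi_M/6})$. We have $\varphi(0)=0$, and \eqref{philower} bounds $\varphi$ below by a positive multiple of $|\xi|^2$ near $0$ in $\Xi$. Hence there are $\kappa>0$ and $0<\varepsilon\leq1$ such that the Hessian of $\varphi$ on $\Xi$ is at least $4\kappa$ times the identity for $|\xi|\leq\varepsilon$.

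Put $p=(\one+\xi/n,w/n)$. A set $S\subseteq[L]$ of size $j\leq M$ contributes $g_j(\gamma_jp(S))^n$ to $G(p)$. Each second partial derivative of this term with respect to $\xi$ is either $0$ or
\begin{equation*}
\frac{n-1}{n}\,g_j\gamma_j^2\big(\gamma_jp(S)\big)^{n-2}.
\end{equation*}
For $j\geq4$ this tends to $0$ uniformly. If $j\leq3$, $S\not\subseteq[M]$ and $\Lambda\geq2$, then $\gamma_jp(S)\leq1+(2-\Lambda)/(3n)$, so the derivative is at most $Ce^{-\Lambda/6}$ in absolute value, with $C$ independent of $\Lambda$. The contributions of the remaining sets converge uniformly to the Hessian of $\varphi$.

So if $\Lambda$ and then $n$ are large enough, the Hessian of $\xi\mapsto G(p)$ on $\Xi$ is at least $2\kappa$ times the identity for $|\xi|\leq\varepsilon$. By symmetry, the gradient at $\xi=0$ is orthogonal to $\Xi$. Taylor's formula gives the claim.
\end{proof}

\begin{lemma}\label{smallatoms}
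There are $\kappa,\Lambda>0$ such that for all large $n$ and all $w\in[0,n-\Lambda]^B$,
\begin{equation}
G(\one,w/n)\geq\kappa\,\theta_1^n\sum_{i=1}^B\rho(w_i).
\end{equation}
\end{lemma}

\begin{proof}
We show that the singletons dominate the sum \eqref{decomp}. Put
\begin{equation*}
E_j(x):=\gamma_j^n\Big(j-1+\frac xn\Big)^n,\qquad E:=\sum_{j=1}^M E_j,
\end{equation*}
so that $R_1=\sum_j g_j\binom{M}{j-1}E_j$. By \eqref{scales}, $E_j(0)\leq\theta_1^n=E_4(0)\leq E(x)$ for $x\geq0$. For $0\leq x\leq n$ and $y=x/n$ we have
\begin{align}
\frac{E_j(x)}{E_4(x)}&\leq\Big(\frac{1+y/4}{1+y/3}\Big)^n\leq e^{-x/16}&&(j\geq5),\\
\frac{E_j(x)}{E_3(x)}&\leq\Big(\frac{1-(1-y)/2}{1-(1-y)/3}\Big)^n\leq e^{-(n-x)/6}&&(j=1,2).
\end{align}
The $g_j$ are bounded, and the coefficients of $E_3$ and $E_4$ in $R_1$ are at least $1$. Hence there is a constant $\Lambda_1$ with $R_1\geq E/4$ on $[\Lambda_1,n-\Lambda_1]$.

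Next, by \eqref{limit}, $\theta_1^{-n}R_1$ converges locally uniformly on $\mathbb C$ to
\begin{equation*}
U(x):=\sum_{j\in I_1}g_j^\infty\binom{M}{j-1}e^{x/(j-1)}.
\end{equation*}
Since $g_4=1$, this function is positive for large real $x$. It has at most $A|\Omega|+1$ terms and vanishes to order at least $A$ at each point of $\Omega$. So these zeros have order exactly $A$, and there are no other real zeros. With $\Pi(x):=\prod_{\omega\in\Omega}(x-\omega)^A$, it follows that the entire function $U/\Pi$ is positive on $\R$. By the maximum principle, $\theta_1^{-n}R_1/\Pi\to U/\Pi$ uniformly on $[0,\Lambda_1]$. On that interval $\theta_1^{-n}E$ is bounded, and $\Pi\geq\kappa\rho$ because $A$ is even. Combining the two ranges, for large $n$,
\begin{equation}\label{onebody}
R_1(x)\geq\kappa\,\rho(x)E(x),\qquad 0\leq x\leq n-\Lambda_1.
\end{equation}

Now let $\Lambda\geq\Lambda_1$ and $w\in[0,n-\Lambda]^B$. Take $S\subseteq[B]$ with $r:=|S|\geq2$, and put $x:=\max_{i\in S}w_i$ and $y:=x/n$. The constants in the following two cases do not depend on $\Lambda$.

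(i) If $x\geq1+\max\Omega$, then $\rho(x)=1$. For $r\leq j\leq M$,
\begin{equation*}
j-r+\frac{w(S)}{n}\leq j-1+y-(r-1)(1-y)\leq(j-1+y)\Big(1-\frac{\Lambda}{Mn}\Big).
\end{equation*}
Hence $|R_r(w(S))|\leq Ce^{-\Lambda/M}\rho(x)E(x)$.

(ii) If $x<1+\max\Omega$, we use that $R_r$ vanishes to order $A$ on $\Omega_r$, and that $R_r^{(A)}=O(\theta_r^n)$ on bounded intervals by \eqref{limit}. Since $\dist(w(S),\Omega_r)\leq\sum_{i\in S}\dist(w_i,\Omega)$, Taylor's formula gives
\begin{equation*}
|R_r(w(S))|\leq C\theta_r^n\sum_{i\in S}\rho(w_i)\leq C(\theta_2/\theta_1)^n\sum_{i\in S}\rho(w_i)E(w_i).
\end{equation*}

Substituting these bounds, \eqref{onebody} and $R_0(0)=0$ into \eqref{decomp} yields
\begin{equation}
G(\one,w/n)\geq\big(\kappa-Ce^{-\Lambda/M}-C(\theta_2/\theta_1)^n\big)\sum_{i=1}^B\rho(w_i)E(w_i).
\end{equation}
The first factor is at least $\kappa/2$ for large $\Lambda$ and $n$, and $E\geq\theta_1^n$.
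\end{proof}

\begin{proof}[Proof of Proposition \ref{flat}]
Take $\varepsilon$ from Lemma \ref{largeatoms}, and take $\Lambda$ large enough for both Lemmas \ref{largeatoms} and \ref{smallatoms}. Together they give \eqref{flatbound} on the region
\begin{equation}\label{region}
\xi\in\Xi,\qquad|\xi|\leq\varepsilon,\qquad w\in[0,n-\Lambda]^B.
\end{equation}
This proves (ii). For (i), by symmetry and homogeneity we may assume $1=p_1\geq\cdots\geq p_L\geq0$. Put $t_i:=p_i^{n/6}$ and fix $0<\beta<1$. By Lemma \ref{philemma} and compactness, for large $n$ we have $G(p)>0$ unless $t_M>1-\beta$ and $t_{M+1}<\beta$. In that case
\begin{equation*}
p_M\geq1+\frac{6\log(1-\beta)}{n},\qquad p_{M+1}\leq1-\frac{6\log(1/\beta)+o(1)}{n}.
\end{equation*}
If $\beta$ was chosen small enough and $n$ is large, then dividing $p$ by the mean of its first $M$ entries gives a vector $(\one+\xi/n,w/n)$ satisfying \eqref{region}. There (i) follows from \eqref{flatbound}.
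\end{proof}

\section{Embedding polynomial inequalities}\label{embedsection}

For $d\geq0$, let $\mathcal A_d$ be the rational span of the functions
\begin{equation}
(z,u)\longmapsto z^\alpha q_{b,k}(u),\qquad \alpha\in\N_0^d,\quad 0\leq k\leq b,
\end{equation}
where $z\in\R^d$ and $u$ is a weight vector. The displayed function has \textit{degree} $|\alpha|+b$. Thus $\mathcal A_d$ allows all sample sizes $b$ at once, as well as coefficients that are polynomials in $d$ free real variables. The next theorem converts inequalities in this class into inequalities for a single $K_n$.

\begin{theorem}\label{transfer}
Let $\Psi_1,\ldots,\Psi_N\in\mathcal A_{d-1}$, where $d\geq1$. For every sufficiently large $n$ there are $f_1,\ldots,f_N,h:[n]\to\Q$ with the following property. For all real $\lambda_1,\ldots,\lambda_N$ and all $\mu\geq\sum|\lambda_i|$,
\begin{equation}
\mu h+\sum_i\lambda_if_i\text{ is valid}\quad\Longleftrightarrow\quad\sum_i\lambda_i\Psi_i(z,u)\geq0\text{ for all }z,u.
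\end{equation}
\end{theorem}

Each real variable will be represented by the displacement of a group of equal atoms. Fix $d\geq1$ and an even $A\geq4$, and apply Section \ref{flatsection} with
\begin{equation}
B:=dA+A-1,\qquad\omega_l:=(B+1)^{l-1},\qquad\Omega:=\{0,\omega_1,\ldots,\omega_d\}.
\end{equation}
A sum of at most $B$ elements of $\Omega$ determines how often each $\omega_l$ was used, through its digits in base $B+1$. Fix any $n>\max\{L,\omega_d+1\}$ for which Lemma \ref{interp} and Proposition \ref{flat} hold. From now on, constants may depend on $n$.

For $\xi\in\Xi$, a $d\times A$ real array $\delta$, and a weight vector $u$, put
\begin{equation}
p(\xi,\delta,u):=\Big(\one+\frac\xi n,\ \Big(\frac{\omega_l+\delta_{l,i}}{n}\Big)_{l\leq d,\,i\leq A},\ \frac un\Big).
\end{equation}
Let $\bar\delta\in\R^d$ be the vector of row means of $\delta$, and let
\begin{equation}
v:=\sum_{l,i}(\delta_{l,i}-\bar\delta_l)^2,\qquad\sigma:=|\delta|+\pi_1(u).
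\end{equation}
An estimate holds \textit{locally} if it holds whenever $|\xi|+\sigma$ is below a positive threshold that does not depend on the length of $u$.

Let $p^*\in\nabla_\infty$ be the ranked and normalized version of $p(0,0,0)$. It has $d+1$ different atom sizes. Any $p\in\nabla_\infty$ with $p_1>0$ determines $\xi,\delta,\sigma$ as follows. Rescale so that the first $M$ entries have mean $1$. Read $\xi$ from these entries, and rows $d,\ldots,1$ of $\delta$ from the next $dA$ entries. Take $\pi_1(u)/n$ to be all the remaining mass, including the continuous part. These quantities are continuous in $p$, and $|\xi|+\sigma$ vanishes only at $p^*$. So
\begin{equation}
\mathcal U_\varepsilon:=\{p\in\nabla_\infty:p_1>0,\ |\xi|+\sigma<\varepsilon\}
\end{equation}
is an open neighborhood of $p^*$. For small $\varepsilon$, the rescaling factor is bounded away from $0$ and $\infty$ on $\mathcal U_\varepsilon$.

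For $f:[n]\to\R$, the function $F_f(p(\xi,\delta,u))$ is a polynomial in $\xi$, $\delta$ and $\pi_1(u),\ldots,\pi_n(u)$. Give $\pi_b$ degree $b$, and let $J_f(\delta,u)$ be the part of degree less than $A$ of this polynomial at $\xi=0$. It involves only $\delta$ and $\pi_1,\ldots,\pi_{A-1}$. These power sums are algebraically independent on $\R_+^{A-1}$, so \textit{$J_f$ is determined by its values for $u\in\R_+^{A-1}$}. For such $u$, the vector $p(0,\delta,u)$ has length $L$, and $J_f$ is an ordinary Taylor polynomial.

By symmetry, the terms linear in $\xi$ form a multiple of $\sum\xi_i=0$. Hence, locally,
\begin{equation}\label{expansion}
F_f(p(\xi,\delta,u))=J_f(\delta,u)+O(|\xi|^2+\sigma^A).
\end{equation}
Let $J_f^\circ(z,u)$ be the value of $J_f$ when $\delta_{l,i}=z_l$ for all $l,i$. Symmetry within the rows of $\delta$ gives in the same way
\begin{equation}\label{diagonal}
J_f(\delta,u)=J_f^\circ(\bar\delta,u)+O(v).
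\end{equation}

\begin{lemma}\label{jets}
\begin{enumerate}
\item[(i)] For every $\Psi\in\mathcal A_d$ whose terms have degree less than $A$, there is $f:[n]\to\Q$ with $J_f^\circ=\Psi$.
\item[(ii)] There is $h_0:[n]\to\Q$ such that $J_{h_0}=v$, and $F_{h_0}(\one,w/n)=1$ for every $w\in\Omega^B$ except those in which each $\omega_l$ occurs exactly $A$ times.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to consider $u\in\R_+^{A-1}$. By Lemma \ref{interp}, we may prescribe $R_0(0)$ and the Taylor polynomial of degree less than $A$ of each $R_r$ at each point of $\Omega_r$. Data not mentioned below are set to zero.

(i) Take $\nu\in\{0,\ldots,A\}^d$ and $0\leq j,m<A$. If $r:=|\nu|+j\geq1$, give $R_r$ the Taylor polynomial $(x-\nu\cdot\omega)^m$ at $\nu\cdot\omega:=\sum\nu_l\omega_l$. The sets in \eqref{decomp} which then contribute to $J_f$ are those with $\nu_l$ indices from row $l$, for each $l$, and $j$ indices from $u$. After division by $\prod_l\binom{A}{\nu_l}$, we obtain an $f$ with
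\begin{equation}
J_f^\circ(z,u)=\sum_{\substack{S\subseteq[A-1]\\|S|=j}}\big(\nu\cdot z+u(S)\big)^m=\sum_{|\alpha|+b=m}\frac{m!}{\alpha!\,b!}\,\nu^\alpha z^\alpha T_{b,j}(u).
\end{equation}
If $r=0$, this expression is constant and is obtained by prescribing $R_0(0)$. The monomials $\nu^\alpha$ with $|\alpha|<A$ are linearly independent on $\{0,\ldots,A\}^d$. Taking rational combinations over $\nu$ therefore produces each $z^\alpha T_{b,j}(u)$ with $|\alpha|+b<A$. By \eqref{triangular}, we obtain each $z^\alpha q_{b,k}(u)$ with $|\alpha|+b<A$ as well.

(ii) Note that $1<A<B$. For each $l$, give $R_1$ the Taylor polynomial $(x-\omega_l)^2$ at $\omega_l$, and give $R_A$ the Taylor polynomial $-(x-A\omega_l)^2/A$ at $A\omega_l$. Give $R_B$ the constant Taylor polynomial $1$ at every point of $\Omega_B$ other than $A\sum_l\omega_l$. By \eqref{decomp},
\begin{equation*}
J_{h_0}=\sum_l\Big(\sum_i\delta_{l,i}^2-\frac1A\Big(\sum_i\delta_{l,i}\Big)^2\Big)=v.
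\end{equation*}
For $w\in\Omega^B$, all terms of \eqref{decomp} with $S\neq[B]$ vanish, and the remaining term has the stated value.
\end{proof}

\begin{lemma}\label{penalty}
There is $h:[n]\to\Q$ such that $J_h=v$, $\EE_ph(K_n)>0$ for every $p\in\nabla_\infty\setminus\{p^*\}$, and locally
\begin{equation}\label{penaltybound}
F_h(p(\xi,\delta,u))\geq|\xi|^2+v+\sigma^A.
\end{equation}
\end{lemma}

\begin{proof}
Choose $h_1:[n]\to\Q$ so that $F_{h_1}$ agrees on $\R_+^L$ with the function $G$ of Proposition \ref{flat}. Let $h_2$ be the indicator of $\{k>L\}$. Then $J_{h_1}=0$ because the data vanish, and $J_{h_2}=0$ because $F_{h_2}$ vanishes on $\R_+^L$. We take
\begin{equation}
h:=h_0+C_1h_1+C_2h_2
\end{equation}
with suitable positive integers $C_1,C_2$, so that $J_h=v$.

For the local estimate, rank $u$, padding with zeros if necessary. Let $u'$ consist of its $A-1$ largest entries, and put $\tau:=\pi_1(u)-\pi_1(u')$. Proposition \ref{flat}(ii) gives, locally,
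\begin{equation*}
F_{h_1}(p(\xi,\delta,u'))\geq\kappa\big(|\xi|^2+(\sigma-\tau)^A\big).
\end{equation*}
Apart from the vanishing terms linear in $\xi$, every monomial of $F_{h_1}(p(\xi,\delta,u))$ has degree at least $2$ in $\xi$ or degree at least $A$ in the other variables. Also $0\leq\pi_b(u)-\pi_b(u')\leq\tau\sigma^{b-1}$. So replacing $u'$ by $u$ changes $F_{h_1}$ by at most $C\tau(|\xi|^2+\sigma^{A-1})$. By treating small values of $\tau/\sigma$ separately from the rest, we see that $\kappa(\sigma-\tau)^A-C\tau\sigma^{A-1}\geq\frac\kappa2\sigma^A-C'\tau^A$ for some $C'$. Hence, locally and with new constants,
\begin{equation}\label{hone}
F_{h_1}(p(\xi,\delta,u))\geq\kappa(|\xi|^2+\sigma^A)-C\tau^A.
\end{equation}

Next, $L+1=M+dA+A\leq n$. In $q_{n,L+1}$, retain only the sequences which begin with $A$ distinct indices belonging to $u$, then list the $M+dA$ indices not belonging to $u$ in order, and then repeat the first of those. This gives
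\begin{equation}\label{htwo}
F_{h_2}(p(\xi,\delta,u))\geq\kappa\sum_{i_1,\ldots,i_A\text{ distinct}}u_{i_1}\cdots u_{i_A}\geq\kappa\tau^A,
\end{equation}
since removing at most $A-1$ entries of $u$ leaves mass at least $\tau$. Finally, \eqref{expansion} gives $F_{h_0}\geq v-C(|\xi|^2+\sigma^A)$. Together with \eqref{hone} and \eqref{htwo}, this shows that there are $\varepsilon,C_*>0$ such that \eqref{penaltybound} holds for $|\xi|+\sigma<\varepsilon$ whenever $C_1\geq C_*$ and $C_2\geq C_*C_1$. By density and continuity, $\EE_ph(K_n)\geq\kappa(|\xi|^2+\sigma^A)$ throughout $\mathcal U_\varepsilon$, which is positive except at $p^*$.

It remains to treat the compact set $\nabla_\infty\setminus\mathcal U_\varepsilon$. We use twice the following fact: if $\phi\geq0$ and $\psi$ are continuous on a compact set, and $\psi>0$ on the zeros of $\phi$, then $\psi+C\phi>0$ for all large $C$. Let $Z$ be the set of $p\notin\mathcal U_\varepsilon$ with $\EE_ph_2(K_n)=0$. Since $n>L$, these distributions have at most $L$ atoms and no continuous part. By Proposition \ref{flat}(i), $\EE_ph_1(K_n)\geq0$ on $Z$. At its zeros in $Z$ we have $\EE_ph_0(K_n)>0$ by Lemma \ref{jets}(ii), because $p^*\notin Z$. So we can choose $C_1\geq C_*$ with $\EE_p(h_0+C_1h_1)(K_n)>0$ on $Z$. We can then choose $C_2\geq C_*C_1$ with $\EE_ph(K_n)>0$ on all of $\nabla_\infty\setminus\mathcal U_\varepsilon$.
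\end{proof}

\begin{proof}[Proof of Theorem \ref{exposedthm}]
Use Lemma \ref{penalty} with $A=4$. Since $J_h=v$, we have $\EE_{p^*}h(K_n)=0$. Therefore $\EE h(K_n)\geq0$ for every infinite exchangeable sequence, with equality exactly when its ranked frequencies equal $p^*$ almost surely.
\end{proof}

\begin{proof}[Proof of Theorem \ref{transfer}]
Let $m\geq1$ bound the degrees of all terms of the $\Psi_i$. Introduce a new variable $z_d$ and define
\begin{equation}
\widetilde\Psi_i(z,z_d,u):=z_d^{2m}\,\Psi_i(z/z_d^2,\,u/z_d^2).
\end{equation}
This multiplies each term of degree $b$ by $z_d^{2(m-b)}$, so $\widetilde\Psi_i$ extends to an element of $\mathcal A_d$ with terms of degree at most $2m$. Take $A:=2m+2$. Choose $f_i$ with $J_{f_i}^\circ=\widetilde\Psi_i$ by Lemma \ref{jets}(i), and $h$ by Lemma \ref{penalty}.

By \eqref{expansion}, \eqref{diagonal} and \eqref{penaltybound}, there is $\varepsilon>0$ such that, after multiplying $h$ by a large integer, we have for every $i$
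\begin{align}
\big|F_{f_i}(p(\xi,\delta,u))-\widetilde\Psi_i(\bar\delta,u)\big|&\leq F_h(p(\xi,\delta,u))&&\text{if }|\xi|+\sigma<\varepsilon,\label{inside}\\
\big|\EE_pf_i(K_n)\big|&\leq\EE_ph(K_n)&&\text{if }p\in\nabla_\infty\setminus\mathcal U_\varepsilon.\label{outside}
\end{align}
The second line uses compactness. Put $f:=\mu h+\sum\lambda_if_i$ and $\Psi:=\sum\lambda_i\Psi_i$.

Suppose $\Psi\geq0$ everywhere. Then $\sum\lambda_i\widetilde\Psi_i\geq0$ everywhere, including at $z_d=0$ by continuity. Since $\mu\geq\sum|\lambda_i|$, inequalities \eqref{inside} and \eqref{outside} give $F_f\geq0$ on every weight vector. So $f$ is valid by \eqref{criterion}.

Conversely, suppose $\Psi(z,u)<0$. For small $t>0$, let $\delta(t)$ be the array with constant rows and row means $(t^2z,t)$. At the point $p(0,\delta(t),t^2u)$ we have $v=0$ and $\sigma=O(t)$. As $J_h$ is a multiple of $v$, \eqref{expansion} gives
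\begin{equation}
F_f\big(p(0,\delta(t),t^2u)\big)=t^{2m}\Psi(z,u)+O(t^{2m+2}).
\end{equation}
This is negative for small $t$, so $f$ is not valid.
\end{proof}

\section{Diophantine equations}\label{diosection}

Let $\mathcal S\subseteq\N_0$ be recursively enumerable. By the theorem of Davis, Putnam, Robinson and Matiyasevich \cite{Mat}, there is a polynomial $D\in\Z[x_1,\ldots,x_s]$ such that $a\in\mathcal S$ if and only if $D$ has a zero $x\in\N_0^s$ with $x_1=a$. We represent the unknowns by multiplicities of prescribed entries of $u$; compare the reduction for general symmetric functions in \cite{DS}. Here every expression must in addition stay inside $\mathcal A_1$.

Let $r$ be the degree of $D^2+x_1^2$, so $r\geq2$. Put $y_l:=2(r+1)^{l-1}$ and $Y:=\{0,y_1,\ldots,y_s\}$. For a weight vector $u$ with entries in $Y$, let $x(u)\in\N_0^s$ list the multiplicities of $y_1,\ldots,y_s$.

\begin{lemma}\label{counting}
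For every $P\in\Q[x_1,\ldots,x_s]$ of degree at most $r$, there is $\Gamma[P]\in\mathcal A_0$ such that $\Gamma[P](u)=P(x(u))$ whenever all entries of $u$ lie in $Y$.
\end{lemma}

\begin{proof}
By linearity we may take $P=\prod_l\binom{x_l}{\nu_l}$ with $k:=|\nu|\leq r$. The numbers $\nu'\cdot y$ with $\nu'\in\N_0^s$ and $|\nu'|\leq k$ are distinct. Choose a rational polynomial $Q(t)=\sum_b\beta_bt^b$ equal to $1$ at $\nu\cdot y$ and to $0$ at the others. By \eqref{inclexcl},
\begin{equation}
\Gamma[P](u):=\sum_b\beta_bq_{b,k}(u)=\sum_{|S|=k}\ \sum_{S'\subseteq S}(-1)^{k-|S'|}Q\big(u(S')\big).
\end{equation}
If the entries of $u$ lie in $Y$, a term is nonzero exactly when $S'$ selects $\nu_l$ entries equal to $y_l$ for each $l$. This forces $S'=S$, and the term is then $1$. There are $P(x(u))$ such sets.
\end{proof}

\begin{lemma}\label{diolemma}
There are $\Psi_0,\Psi_1,\Psi_2\in\mathcal A_1$ such that for $a\in\N_0$, the function $\Psi_0+a\Psi_1+a^2\Psi_2$ is nonnegative everywhere if and only if $a\notin\mathcal S$.
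\end{lemma}

\begin{proof}
Define
\begin{equation}
\Gamma_a:=\Gamma[D^2+x_1^2]-2a\,\Gamma[x_1]+a^2,\qquad W(u):=\sum_iu_i\prod_{l=1}^s(u_i-y_l)^2.
\end{equation}
If the entries of $u$ lie in $Y$, then $W(u)=0$ and $\Gamma_a(u)=D(x)^2+(x_1-a)^2$ with $x=x(u)$.

For a general weight vector $u$, obtain $u^\circ$ by rounding each entry to a nearest point of $Y$. Then $u_i^\circ\leq2u_i$, since $0\in Y$. Every other point of $Y$ is at distance at least $1$ from $u_i$, so $(u_i-u_i^\circ)^2\leq u_i^2\prod_l(u_i-y_l)^2$. By Cauchy--Schwarz,
\begin{equation*}
|\pi_b(u)-\pi_b(u^\circ)|\leq b\big(2\pi_1(u)\big)^{b-1}\sum_i|u_i-u_i^\circ|\leq b\big(2\pi_1(u)\big)^{b-1}\sqrt{\pi_1(u)W(u)}.
\end{equation*}
Both $\pi_b(u)$ and $\pi_b(u^\circ)$ are at most $(2\pi_1(u))^b$, and $\Gamma_a-a^2$ is a polynomial in the power sums with coefficients affine in $a$. Hence there are integers $C_0\geq2$ and $m\geq1$, independent of $a$ and $u$, such that
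\begin{equation}\label{rounding}
\Gamma_a(u)\geq-H,\qquad|\Gamma_a(u)-\Gamma_a(u^\circ)|\leq H\sqrt{W(u)},
\end{equation}
where $H:=C_0(1+a)(1+\pi_1(u))^m\geq 2$. For $z\in\R$, set
\begin{align}
V_a(z)&:=2\cdot5^mC_0^2\,(1+a^2)(1+z^2)^m,\\
\Psi^{a}(z,u)&:=\Gamma_a(u)-\tfrac12+V_a(z)\big[W(u)+(\pi_1(u)-z)^{2m}\big].
\end{align}
Since $\pi_b=q_{b,1}$ and $\pi_1^b=\sum_kq_{b,k}$ for $b\geq 1$, we can write $\Psi^a=\Psi_0+a\Psi_1+a^2\Psi_2$ with $\Psi_i\in\mathcal A_1$.

If $a\in\mathcal S$, choose $u$ with entries in $Y$ so that $x(u)$ is a zero of $D$ with first coordinate $a$. Then $\Psi^a(\pi_1(u),u)=-\frac12$.

If $a\notin\mathcal S$, then $\Gamma_a(u^\circ)\geq1$ for every $u$. We use \eqref{rounding} and the inequality $(2+|z|)^2\leq5(1+z^2)$ in two cases.

(i) If $|\pi_1(u)-z|\leq1$, then $1+\pi_1(u)\leq2+|z|$, so $H^2\leq V_a(z)$. Therefore $\Psi^a\geq\frac12-H\sqrt W+H^2W>0$.

(ii) If $|\pi_1(u)-z|>1$, then $1+\pi_1(u)\leq(2+|z|)\,|\pi_1(u)-z|$, so $H^2\leq V_a(z)(\pi_1(u)-z)^{2m}$. Therefore $\Psi^a\geq-H-\frac12+H^2>0$.
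\end{proof}

\begin{proof}[Proof of Theorem \ref{mainthm}]
Apply Theorem \ref{transfer} to the functions $\Psi_0,\Psi_1,\Psi_2$ of Lemma \ref{diolemma}. For each sufficiently large $n$ this gives rational functions $\tilde f_0,\tilde f_1,\tilde f_2,h$ on $[n]$. Taking $(\lambda_0,\lambda_1,\lambda_2)=(1,a,a^2)$ and $\mu=1+a+a^2$, we find that $\sum_{i=0}^2a^i(\tilde f_i+h)$ is valid if and only if $a\notin\mathcal S$. Multiplying by a common denominator gives $f_0,f_1,f_2$.

Now take $\mathcal S$ recursively enumerable but not recursive. For fixed $n$, the values of $f_0,f_1,f_2$ are finitely many fixed integers, so an algorithm deciding validity would decide $\mathcal S$.
\end{proof}

\section{The membership problem}\label{membersection}

Let $\nabla_m:=\{p\in\nabla_\infty:p_{m+1}=0\}$, where a continuous part is allowed. Let $\mathcal C_{n,m}$ be the convex hull of the laws of $K_n$ under $\PP_p$ for $p\in\nabla_m$.

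\begin{lemma}\label{finite}
We have $\mathcal C_n=\bigcup_{m\geq1}\mathcal C_{n,m}$. Moreover, every point of $\mathcal C_n$ lies within $\binom n2/m$ of $\mathcal C_{n,m}$ in the maximum norm.
\end{lemma}

\begin{proof}
Every point of $\mathcal C_n$ is a finite convex combination of i.i.d.\ laws, so it suffices to consider the law under a single $\PP_p$.

If $p$ has infinitely many atoms, select $n$ of them with different sizes. The map from these $n$ coordinates to their first $n$ power sums has a nonzero Vandermonde Jacobian. Deleting all atoms after the $m$th changes $\pi_1(p),\ldots,\pi_n(p)$ by amounts tending to $0$. For large $m$, the inverse function theorem lets us restore these sums by slightly moving the selected atoms. After ranking, we have a point of $\nabla_m$ with the same law of $K_n$.

For the second assertion, replace all atoms after the $m$th by continuous mass. In the natural coupling, $K_n$ can change only if two observations fall on the same replaced atom. This has probability at most $\binom n2\sum_{i>m}p_i^2\leq\binom n2/m$.
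\end{proof}

\begin{proof}[Proof of Theorem \ref{memberthm}]
By Carath\'eodory's theorem, $\mathcal C_{n,m}$ consists of mixtures of at most $n$ laws, each a polynomial function of a point of $\nabla_m$. It is therefore defined by an explicit first-order formula over the reals with rational coefficients. The truth of first-order sentences of this kind is decidable by Tarski's theorem \cite{Tarski}.

For $m=1,2,\ldots$, test the given vector as follows. If it lies in $\mathcal C_{n,m}$, answer yes. If its distance from $\mathcal C_{n,m}$ exceeds $\binom n2/m$, answer no. By Lemma \ref{finite}, either answer is correct, and a member of $\mathcal C_n$ is eventually accepted. A nonmember is at positive distance from the compact set $\mathcal C_n$, so it is eventually rejected.
\end{proof}

\section{Complements}\label{complements}

We close with two consequences for the search for bounds like Pitman's.

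\begin{corollary}
Fix $n\geq n_0$, with $n_0$ as in Theorem \ref{mainthm}.
\begin{enumerate}
\item[(i)] The valid functions $f:[n]\to\Z$ are not recursively enumerable. Hence no sound system of finite, mechanically checkable certificates covers all of them.
\item[(ii)] There is no computable function $m:\Z^n\to\N$ such that every invalid $f\in\Z^n$ is violated by i.i.d.\ sampling from a distribution in $\nabla_{m(f)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{criterion}, the invalid functions can be enumerated by searching over rational weight vectors. If the valid functions could also be enumerated, validity would be decidable. This proves (i). A bound as in (ii) would make validity decidable by Tarski's theorem.
\end{proof}

The sharp constants themselves are nevertheless well behaved.

\begin{proposition}
For any $n$ and $f:[n]\to\Q$, the minimum of $\EE f(K_n)$ over infinite exchangeable sequences is an algebraic number. It can be computed from $f$ to any prescribed accuracy.
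\end{proposition}

\begin{proof}
By compactness and Lemma \ref{finite}, the minimum is attained on some $\nabla_m$. It is then the minimum of a rational polynomial on a rational polytope, so it is algebraic. For every $m$, the minimum over $\nabla_m$ can be computed by Tarski's method, and it differs from the true minimum by at most $\binom n2m^{-1}\sum_k|f(k)|$.
\end{proof}

\noindent\textbf{Remark.} A strictly positive or strictly negative minimum can thus be recognized in finite time. The undecidability in Theorem \ref{mainthm} comes entirely from recognizing the sharp inequalities, those whose minimum is exactly $0$.

\begin{thebibliography}{10}

\bibitem{ABDR}
J.~Acevedo, G.~Blekherman, S.~Debus, and C.~Riener.
\newblock The wonderful geometry of the {V}andermonde map.
\newblock arXiv:2303.09512, 2023.

\bibitem{DS}
S.~Debus and R.~Schabert.
\newblock Hilbert's 17th problem for symmetric functions: undecidability and a counterexample.
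\newblock arXiv:2611.16690, 2026.

\bibitem{GHP}
A.~Gnedin, B.~Hansen, and J.~Pitman.
\newblock Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws.
\newblock {\em Probab. Surv.}, 4:146--171, 2007.

\bibitem{HN}
H.~Hatami and S.~Norine.
\newblock Undecidability of linear inequalities in graph homomorphism densities.
\newblock {\em J. Amer. Math. Soc.}, 24(2):547--565, 2011.

\bibitem{Kingman}
J.~F.~C. Kingman.
\newblock The representation of partition structures.
\newblock {\em J. London Math. Soc. (2)}, 18(2):374--380, 1978.

\bibitem{Mat}
Yu.~V. Matiyasevich.
\newblock {\em Hilbert's Tenth Problem}.
\newblock MIT Press, Cambridge, MA, 1993.

\bibitem{Pitman}
J.~Pitman.
\newblock {\em Combinatorial Stochastic Processes}, volume 1875 of {\em Lecture Notes in Mathematics}.
\newblock Springer-Verlag, Berlin, 2006.

\bibitem{Tarski}
A.~Tarski.
\newblock {\em A Decision Method for Elementary Algebra and Geometry}.
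\newblock University of California Press, second edition, 1951.

\bibitem{Zhu}
T.~Zhu.
\newblock The distribution of the number of distinct values in a finite exchangeable sequence.
\newblock arXiv:2103.07518v1, 2021.

\bibitem{ZhuEJP}
T.~Zhu.
\newblock The distribution of the number of distinct values in a finite exchangeable sequence.
\newblock {\em Electron. J. Probab.}, 27:1--25, 2022.

\end{thebibliography}

\end{document}
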